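# Minimizing the number of stochastically late jobs for smooth families of distributions: a complexity dichotomy and an algorithm that loses at most one job

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of late jobs on a single machine when the processing times are independent random variables and a job counts as on time if it meets its due date with a prescribed minimum success probability. Van den Akker and Hoogeveen gave conditions under which a family of distributions makes this problem easy, and Trietsch and Baker relaxed these to stochastic ordering.

We determine the borderline for all *smooth* families. These are parametrized smoothly and without redundancy by a compact box, and their characteristic functions satisfy a decay condition. Suppose that there is one job-specific parameter and that the derivative of the mean never vanishes. Then the problem is solvable in polynomial time, provided that the success probabilities are bounded away from 0 and 1 and that a single chance constraint can be tested in polynomial time. Additivity, stochastic ordering and agreeability are not needed. For every other smooth family the problem is NP-hard under Turing reductions.

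We further show that this hardness concerns only one job. Suppose that the means are bounded away from zero, the fourth central moments are bounded, and the same conditions on decay and success probabilities hold. Then we find in polynomial time a schedule that violates no constraint and has at most one late job more than the optimum. This algorithm uses three moments per job and tests on a constant number of jobs at a time. Lower bounds show that the restrictions on the success probabilities in the first result, and on the moments in the second, cannot be dropped.

**Keywords.** Scheduling, single machine, number of late jobs, stochastic processing times, minimum success probability, dynamic programming, dichotomy, NP-hardness.

## 1 Introduction

A firm that promises a delivery date usually does so before it knows how long the work will take. It cannot be sure to keep every promise, but it can restrict itself to promises that it is likely to keep. How many orders can it then accept?

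Formally, a single machine is offered jobs $1,\dots,n$ at time zero. Job $j$ has a random processing time $X_j$, a due date $d_j$, and a minimum success probability $y_j$. The $X_j$ are independent. We select some jobs and execute them in a fixed order without idle time. The sequence is *feasible* if each selected job is *stochastically on time*, that is, if its completion time $C_j$ satisfies $P[C_j\le d_j]\ge y_j$. The other jobs are late and are not executed. We want to minimize their number.

Moore (1968) solved the deterministic problem. Balut (1973) studied normal processing times, and Kise and Ibaraki (1983) proved this case NP-hard. Kise et al. (1982) solved a normal case in which means and variances are ordered alike. Van den Akker and Hoogeveen (2008) asked which distributions make the problem easy. Besides treating equally disturbed and normal processing times, they showed that three properties together suffice: there is one job-specific parameter, the distribution is additive in it, and the probability of being on time is monotone in it. Trietsch and Baker (2008) extended polynomial solvability to all stochastically ordered processing times. To our knowledge, no converse is known.

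For general distributions, the closest results concern a common due date and success probability, which is the chance-constrained knapsack problem. The approximation scheme of Li and Yuan (2013) relaxes both the due date and the probability. That of De (2018), for distributions of bounded kurtosis, keeps the due date but relaxes the probability.

Deciding whether $P[\sum_{j\in Q}X_j\le d]\ge y$ for a given set $Q$ will be called a *test*. For nonnegative processing times a test is a special case of the scheduling problem, so an exact algorithm cannot avoid its cost. We therefore count tests separately.

Our first result is a dichotomy for smooth families (Definition 4.1), which include the gamma, lognormal, uniform, normal and negative binomial families on compact parameter ranges. Call such a family *mean-indexed* if it has one parameter and the derivative of the mean never vanishes.

- For a mean-indexed family, and success probabilities in any fixed interval $[\delta,1-\delta]$, the problem is solvable with polynomially many steps and tests.
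- For every other smooth family, the problem is NP-hard under Turing reductions for some fixed $\delta>0$.

In this setting, then, essentially only the first of the three properties above matters. For example, gamma processing times with job-specific means and a common variance are easy, although this family is not additive and no two of its members are stochastically comparable.

Our second result needs no parametric family. For *regular* instances (Definition 2.1), in which the jobs may have different shapes and arbitrarily large means but have variances of the same order, we come within one job of the optimum in polynomial time. Due dates and success probabilities are respected exactly. They need not be agreeable, and tests are needed only on sets of constant size. By the first result, the one job cannot be saved unless P = NP.

In Section 2 we derive the estimates that we need. Section 3 contains the two algorithms, and Section 4 the dichotomy. Section 5 shows that three limitations of the algorithms are unavoidable, and Section 6 lists some open questions.

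## 2 The distribution of a completion time reviewed

Let $p_j$, $v_j$ and $w_j$ be the mean, variance and third central moment of $X_j$, and let $\psi_j(t)=E\,e^{it(X_j-p_j)}$. We write $p(Q)=\sum_{j\in Q}p_j$, and likewise for other data. We put
$$F(Q,d)=P\Big[\sum_{j\in Q}X_j\le d\Big].$$
Negative values of $X_j$ are allowed, so that the normal distribution is included.

We treat two cases together. In the *continuous case* we put $T=\mathbb R$ and $\omega(t)=t$. In the *discrete case* all $X_j$ are integral, and we put $T=[-\pi,\pi]$ and $\omega(t)=2\sin(t/2)$. In the discrete case we replace each due date $d$ by $\lfloor d\rfloor+\frac12$, which changes no probability.

**Definition 2.1** *Let $0<\gamma\le\frac14$ be rational. An instance is $\gamma$-regular if every job satisfies*

- (R1) *$p_j\ge\gamma$ and $E(X_j-p_j)^4\le1/\gamma$;*
- (R2) *$|\psi_j(t)|\le h(t):=(1+t^2)^{-\gamma}$ for $t\in T$;*
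- (R3) *$\gamma\le y_j\le1-\gamma$.*

Condition (R2) keeps $X_j$ from being concentrated near a point or a lattice (a proper sublattice in the discrete case). Letting $t\to0$ shows that $v_j\ge2\gamma$.

In this section the instance is $\gamma$-regular, and constants depend only on $\gamma$. Let $Q$ contain $k$ jobs, with $k$ large. Put $\Psi=\prod_{j\in Q}\psi_j$, $V=v(Q)=\Theta(k)$ and $W=w(Q)=O(k)$. Then
$$F(Q,d)=\frac12-\frac1{2\pi}\int_T\frac{\operatorname{Im}[\Psi(t)e^{-it(d-p(Q))}]}{\omega(t)}\,dt.\tag{1}$$
In the continuous case this is the formula of Gil-Pelaez (1951); there are no atoms by (R2). In the discrete case it follows from $\int_T\sin(xt)/\omega(t)\,dt=\pi\operatorname{sign}(x)$ for $x\in\mathbb Z+\frac12$.

On $T$ we have $|\omega(t)|\ge2|t|/\pi$ and $t/\omega(t)=1+O(t^2)$. Since $(1+\tau^2/k)^k$ increases with $k$, substituting $t=\tau/\sqrt k$ gives, for fixed $m\ge0$,
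$$\int_{\mathbb R}|t|^m h(t)^{k-2}\,dt=O(k^{-(m+1)/2}).\tag{2}$$

The functions $e^{-v_jt^2/2}$ and $e^{-v_jt^2/2-iw_jt^3/6}$ have modulus at most $h(t)$. They differ from $\psi_j$ by $O(|t|^3)$ and $O(t^4)$, respectively. Replacing the factors of $\Psi$ one at a time, and using $|e^{ix}-1-ix|\le x^2/2$, we obtain on $T$
$$\begin{aligned}\Psi(t)&=e^{-Vt^2/2}+O(k|t|^3h^{k-1}),\\ \Psi(t)&=e^{-Vt^2/2}(1-iWt^3/6)+O\big((kt^4+k^2t^6)h^{k-1}\big).\end{aligned}\tag{3}$$

The first lemma is a version of the classical Edgeworth and Cornish–Fisher expansions (see Petrov, 1975). Let $\Phi$ be the standard normal distribution function. For $z=\Phi^{-1}(y)$, define
$$q(Q,y)=p(Q)+z\sqrt V+\frac{(z^2-1)W}{6V}.$$

**Lemma 2.2** *Put $\xi=(d-p(Q))/\sqrt V$ and $\beta=W/(6V^{3/2})$. Uniformly in $d$,*
$$F(Q,d)=\Phi(\xi)-\beta(\xi^2-1)\Phi'(\xi)+O(1/k).\tag{4}$$
*Moreover, there is a constant $C$ such that, for large $k$ and $y\in[\gamma,1-\gamma]$, the difference $F(Q,d)-y$ has the sign of $d-q(Q,y)$ whenever $|d-q(Q,y)|\ge C/\sqrt k$.*

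**Proof.** Insert the second line of (3) in (1), replace $\omega(t)$ by $t$, and extend the integral to $\mathbb R$. By (2), each step causes an error $O(1/k)$. The remaining Gaussian integral equals the main term of (4), which we call $M(\xi)$.

Let $\xi^*=z+\beta(z^2-1)$; this is the value of $\xi$ at $d=q(Q,y)$. As $\beta=O(k^{-1/2})$, Taylor's theorem gives $M(\xi^*)=y+O(1/k)$. On $[z-1,z+1]$ the derivative of $M$ exceeds a positive constant. Outside this interval, $M(\xi)-y$ has the sign of $\xi-z$ and is bounded away from zero. Hence $F(Q,d)-y$ has the sign of $\xi-\xi^*$ as soon as $|\xi-\xi^*|$ exceeds a suitable multiple of $1/k$. ∎

Pomatto, Strack and Tamuz (2020) showed that suitably constructed independent noise turns an inequality between means into stochastic dominance. The next lemma is in the same spirit, but here the noise is whatever the other jobs supply. The number of jobs required must also stay bounded when the two means are arbitrarily close, so the additive error in (4) is too crude.

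**Lemma 2.3** *There is a constant $C$ with the following property. Let $\rho\ge0$, $|Q|\ge C(1+\rho)^2$, $j'\notin Q$ and $y\in[\gamma,1-\gamma]$, and suppose that $F(Q\cup\{j'\},d)\ge y$. Then:*

(a) *$F(Q,d)\ge y$;*

(b) *$F(Q\cup\{j\},d)\ge y$ for every $j\notin Q$ with $p_j\le p_{j'}$ and*
$$|\psi_j(t)-\psi_{j'}(t)|\le\rho\,|p_j-p_{j'}|\,t^2\qquad(t\in T).\tag{5}$$

**Proof.** We start with (b). Put $\Delta=p_{j'}-p_j$. For $0\le\lambda\le1$, let
$$\chi_\lambda=(1-\lambda)\psi_j+\lambda\psi_{j'},\qquad x_\lambda=d-p(Q)-p_j-\lambda\Delta,$$
$$F_\lambda=\frac12-\frac1{2\pi}\int_T\frac{\operatorname{Im}[\Psi\chi_\lambda e^{-itx_\lambda}]}{\omega(t)}\,dt.$$
By (1), $F_0=F(Q\cup\{j\},d)$ and $F_1=F(Q\cup\{j'\},d)$. Since $\chi_\lambda=1+O(t^2)$, (3) gives
$$\Psi\chi_\lambda=e^{-Vt^2/2}+O\big((k|t|^3+t^2)h^{k-1}\big).$$
With $\xi_\lambda=x_\lambda/\sqrt V$, it follows from (2) that $F_\lambda=\Phi(\xi_\lambda)+O(k^{-1/2})$ and
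$$\frac1{2\pi}\int_T\operatorname{Re}[\Psi\chi_\lambda e^{-itx_\lambda}]\frac{t}{\omega(t)}\,dt=\frac{\Phi'(\xi_\lambda)}{\sqrt V}+O(1/k).\tag{6}$$

Now differentiate $F_\lambda$. The exponential contributes $-\Delta$ times (6). By (5) and (2), the factor $\chi_\lambda$ contributes $O(\rho\Delta/k)$. Thus
$$\frac{dF_\lambda}{d\lambda}=-\Delta\left(\frac{\Phi'(\xi_\lambda)}{\sqrt V}+O\Big(\frac{1+\rho}{k}\Big)\right).$$
Whenever $F_\lambda\in[\gamma/2,1-\gamma/2]$, the value $\xi_\lambda$ is bounded, so the first term in parentheses is $\Omega(k^{-1/2})$. For large $C$ the derivative is then nonpositive. Therefore $F_\lambda$ cannot rise to $y$ from below, and $F_1\ge y$ implies $F_0\ge y$.

The argument also applies to a fictitious job with $X_j=0$. For that job (5) holds with $\rho=\gamma^{-2}$, by (R1). Enlarging $C$ gives (a). ∎

In the continuous case, the computation of (6) with $\chi_\lambda=1$ also shows that the density of the sum over $Q$ is $\Phi'(\xi)/\sqrt V+O(1/k)$.

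## 3 Two algorithms

Both algorithms begin by enumerating all feasible sequences of at most $K$ jobs, where $K$ is a constant. They extend each sequence of exactly $K$ jobs and return the longest sequence found.

Let $H$ be the set of jobs in such an initial sequence, and let $N$ be the set of the other jobs. We say that $j\in N$ *tolerates* $Q\subseteq N$ if $F(H\cup Q,d_j)\ge y_j$; here $j$ need not belong to $Q$. The *prefix* of a job in an ordered subset of $N$ consists of that job and its predecessors in the subset. A set $E\subseteq N$ is an *extension* if it can be ordered so that each job tolerates its prefix.

### 3.1 Distributions that are determined by their means

Condition (5) says that jobs with nearly equal means have nearly equal shapes. Equally disturbed processing times satisfy it with $\rho=0$. Normal ones satisfy it if $|v_j-v_{j'}|\le2\rho|p_j-p_{j'}|$.

**Theorem 3.1** *Consider $\gamma$-regular instances in which every pair of jobs satisfies (5) and the order of the means is known. There is a $K=O_\gamma((1+\rho)^2)$ such that these instances can be solved to optimality with $O(n^{K+3})$ steps and tests.*

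**Proof.** Take $K=\lceil C(1+\rho)^2\rceil$ with $C$ from Lemma 2.3. A job that tolerates $Q$ then continues to do so if a member of $Q$ is deleted, or replaced by a job with no larger mean. In particular, subsets of extensions are extensions.

We can therefore recognize an extension $E$ with $O(n^2)$ tests. Find any job of $E$ that tolerates $E$, put it last, and repeat with the rest. This is the rule of Lawler (1973), as adapted by Van den Akker and Hoogeveen.

Scan $N$ in order of nondecreasing mean, and accept a job if the accepted set remains an extension. This is Moore's greedy algorithm (see Menezes and Plaxton, 2026). Lemma 2.3 supplies the exchange property that Trietsch and Baker obtain from stochastic ordering, and the remaining argument is standard.

We claim that some largest extension $E$ agrees with all decisions made so far. Let $A$ be the accepted set and $j$ the next job. If $j$ is rejected, then $j\notin E$, because $A\cup\{j\}$ is not an extension.

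Suppose that $j$ is accepted but $j\notin E$. Then $|E|>|A|$. Let $j'$ be the first job outside $A$ in a valid order of $E$, and let $A'\subseteq A$ be the set of its predecessors. As $j'$ has not been scanned, $p_j\le p_{j'}$. The set $A'\cup\{j\}$ is an extension, so we may put a valid order of it in place of the initial segment ending with $j'$. In each later prefix, $j'$ is replaced by $j$, and so that prefix is still tolerated. This proves the claim.

Hence the scan finds a largest extension with $O(n^3)$ steps and tests. ∎

### 3.2 General regular distributions

Without (5) we turn to dynamic programming. The obstacle identified by Van den Akker and Hoogeveen is that, without agreeability, we do not know in which order to offer the jobs to the recursion. We let the recursion construct that order, by including in its state the set of jobs that can no longer be appended.

Suppose that each $j\in N$ has a rational length $\bar p_j$ and a vector $s_j\in\mathbb Z^3$ with first coordinate 1. Let $S$ be a given set containing all sums $s(Q)$, and let rational numbers $D_j(s)$ be given for $s\in S$. We say that $j$ *admits* $Q\subseteq N$ if $\bar p(Q)\le D_j(s(Q))$. A set is *admissible* if it can be ordered so that each job admits its prefix.

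**Lemma 3.2** *Suppose that a job that admits a set also admits all its subsets. Then a largest admissible set, and a valid order of it, can be found with a number of arithmetic operations polynomial in $n$ and $|S|$.*

**Proof.** Let $\mathcal L$ consist of the sets $\{j\in N:D_j(s)<\tau\}$, for $s\in S$ and real $\tau$. There are at most $(n+1)|S|$ of them, including $N$. For every $Q$, the set $L(Q)$ of jobs that do not admit $Q$ belongs to $\mathcal L$.

For $R\subseteq N$, let $b(R,s)$ be the least $\bar p(B)$ over $B\subseteq R$ with $s(B)=s$. For a given $R$, the usual knapsack recursion computes these values. Define $f(L,0)=0$ for $L\in\mathcal L$, and for $s\ne0$ put
$$f(L,s)=\min\big\{f(L',s')+b(L\setminus L',s-s')\big\}.$$
The minimum is over those $L'\in\mathcal L$ and $s'\in S$ for which $L'\subsetneq L$ and the expression in braces is at most $D_j(s)$ for all $j\in L\setminus L'$. Empty minima are infinite.

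By induction, each finite $f(L,s)$ is the length of an admissible subset of $L$ with vector $s$, which backtracking recovers. Indeed, append the jobs attaining $b$ to the sequence for $f(L',s')$. Each appended job admits the whole resulting set, and hence its own prefix.

Conversely, we claim that $f(L,s(E))\le\bar p(E)$ whenever $E$ is admissible and $L\in\mathcal L$ contains $E\cup L(E)$. We use induction on $|E|$, the empty set being trivial. Put $L'=L(E)$ and $E'=E\cap L'$. The last job of $E$ admits $E$, so $L'\subsetneq L$ and $E'\subsetneq E$. By the hypothesis of the lemma, $E'$ is admissible and $L(E')\subseteq L'$. Hence
$$f(L',s(E'))+b(L\setminus L',s(E\setminus E'))\le\bar p(E)\le D_j(s(E))\qquad(j\notin L').$$
This proves the claim. It remains to take $L=N$ and choose a finite entry whose vector has the largest first coordinate. ∎

**Theorem 3.3** *Fix $\gamma$. Consider $\gamma$-regular instances for which $p_j$, $v_j$ and $w_j$ can be computed to within $1/m$ in time polynomial in $m$ and the input size. Then a feasible sequence with at most one late job more than the optimum can be found in polynomial time, using polynomially many tests on sets of at most $K(\gamma)$ jobs.*

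**Proof.** Put $\varepsilon=\gamma/4$, and define the slack $\sigma_j(Q)=d_j-q(H\cup Q,y_j)$. For large $K$, Lemma 2.2 gives
$$\sigma_j(Q)\ge\varepsilon/2\ \Rightarrow\ j\text{ tolerates }Q\ \Rightarrow\ \sigma_j(Q)\ge-\varepsilon/2.\tag{7}$$
Deleting one job from $Q$ decreases the mean by at least $\gamma$. It changes the other two terms of $q$ by $O(K^{-1/2})$. For large $K$, it therefore increases every slack by at least $2\varepsilon$.

Choose rational $\bar p_j$ within $\varepsilon/(8n)$ of $p_j$. Choose multiples $\bar v_j,\bar w_j$ of $1/n$ within $1/n$ of $v_j,w_j$. Put $s_j=(1,n\bar v_j,n\bar w_j)$, so that we can take $|S|=O(n^5)$. The vector $s(Q)$ determines $\bar V=\bar v(H\cup Q)$ and $\bar W=\bar w(H\cup Q)$. With $z_j=\Phi^{-1}(y_j)$, compute a rational $D_j(s(Q))$ within $\varepsilon/8$ of
$$d_j-\bar p(H)-z_j\sqrt{\bar V}-\frac{(z_j^2-1)\bar W}{6\bar V}-\varepsilon.$$
Both $\bar V$ and $\bar W$ are within 1 of their true values, which affects this expression by $O(K^{-1/2})$. For large $K$, then, $D_j(s(Q))-\bar p(Q)$ is within $\varepsilon/2$ of $\sigma_j(Q)-\varepsilon$. Consequently,
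$$\sigma_j(Q)\ge3\varepsilon/2\ \Rightarrow\ j\text{ admits }Q\ \Rightarrow\ \sigma_j(Q)\ge\varepsilon/2.\tag{8}$$

Combining (7), (8) and the effect of a deletion, we obtain two facts.

- A job that admits $Q$ tolerates $Q$.
- A job that tolerates $Q$ admits every proper subset of $Q$.

Hence Lemma 3.2 applies, and the set that it returns is an extension.

An optimal sequence with at most $K$ jobs is found by the enumeration. Otherwise, let $H$ consist of its first $K$ jobs, and delete the job in position $K+1$. Each later prefix becomes a proper subset of a tolerated set. The remaining jobs thus form an admissible set, and the algorithm loses at most one job. ∎

For example, let the processing times be uniform on positive intervals with rational endpoints, with widths between two positive constants and arbitrary locations. A test on $K$ jobs is then an inclusion–exclusion formula with $2^K$ terms, so the entire algorithm runs in polynomial time.

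## 4 NP-hardness and the dichotomy

We now fix a family of distributions. Its parameter $\theta$ ranges over a product $\Theta\subset\mathbb R^r$ of nondegenerate compact intervals with rational endpoints, where $r\ge1$. Let $\varphi(\theta,t)$ be the characteristic function and $\kappa_m(\theta)$ the $m$th cumulant. Thus $p=\kappa_1$ is the mean and $v=\kappa_2$ the variance. A job is specified by rational $\theta_j$, $d_j$ and $y_j$, encoded in binary.

**Definition 4.1** *The family is smooth if it satisfies the following conditions.*

- (S1) *The mean is positive, $\varphi$ is infinitely differentiable on $\Theta\times\mathbb R$, and its first and second derivatives in $\theta$ are $O(1+t^2)$ on $\Theta\times T$.*
- (S2) *For some $\gamma>0$, we have $|\varphi(\theta,t)|\le(1+t^2)^{-\gamma}$ on $\Theta\times T$.*
- (S3) *For every $\theta$ and every direction $u\ne0$, some derivative $\partial_u\kappa_m(\theta)$ is nonzero.*

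*The least such $m$ is the order of $u$ at $\theta$. The family is mean-indexed if $r=1$ and $p'$ has no zero.*

Condition (S3) excludes redundant parameters. By compactness, a smooth family satisfies (R1) and (R2) for all small $\gamma$.

Fix a smooth family that is not mean-indexed. Constants may now depend on the family. We reduce from the following problem.

ZERO SUM
Given integers $a_1,\dots,a_N$ and $k\le N$, do some $k$ of them have sum zero?

This problem is NP-hard: a SUBSET SUM instance with numbers $b_j$ and target $B$ is solved by trying every $k$ with $a_j=kb_j-B$.

We first outline the reduction. All jobs will have almost the same distribution, and the numbers $a_j$ will be encoded as tiny displacements of the parameter. We choose the direction of displacement so that it hurts after $k$ jobs but helps after $4k$ jobs. Two due dates then impose opposite inequalities on the sum of the selected numbers. Van den Akker and Hoogeveen obtain such a pair of inequalities from the explicit normal quantile. Our task is to show that a suitable direction always exists.

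### 4.1 A direction that first hurts and then helps

Consider $\ell$ jobs, with $\ell$ large. Since $\varphi(\theta,0)=1$, the first and second derivatives of $\varphi$ in $\theta$ are $O(|t|+t^2)$ on $T$. By (1) and (2), all first and second partial derivatives of $F$ with respect to the parameters of the jobs are therefore bounded, uniformly in $\ell$ and $d$.

Let $G_\ell(\theta,d)$ be the value of $F$ when all jobs have parameter $\theta$. If their parameters are $\theta+x_ju\in\Theta$, with $u$ bounded, then Taylor's theorem gives
$$F=G_\ell(\theta,d)+g_\ell(\theta,u,d)\sum_jx_j+O\Big(\big(\textstyle\sum_j|x_j|\big)^2\Big),\tag{9}$$
where
$$g_\ell(\theta,u,d)=-\frac1{2\pi}\int_T\frac{\operatorname{Im}[\partial_u\varphi\cdot\varphi^{\ell-1}e^{-itd}]}{\omega(t)}\,dt.$$
Note that $g_\ell$ is linear in $u$. The same derivative bounds show that moving $\theta$ and $u$ by at most $\alpha$ changes $G_\ell$ and $g_\ell$ by $O(\ell\alpha)$.

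**Lemma 4.2** *There are $\theta^*\in\Theta$, rational $y,y'\in(0,1)$, an integer $m$, and a bounded sequence of directions $u_k$ with the following property. For all large $k$, if*
$$|G_k(\theta^*,d)-y|\le k^{-1/3}\quad\text{and}\quad|G_{4k}(\theta^*,d')-y'|\le k^{-1/3},$$
*then*
$$g_k(\theta^*,u_k,d)\le-k^{-m}\quad\text{and}\quad g_{4k}(\theta^*,u_k,d')\ge k^{-m}.$$
*If $r\ge2$, then $y=y'$ can be any rational in $(0,1)$ outside a finite set. If $\nabla p$ and $\nabla v$ are linearly independent somewhere, then only $\frac12$ has to be excluded.*

**Proof.** Let $u$ have order $m$ at a fixed point $\theta^*$. Near $t=0$,
$$\partial_u\varphi=\varphi\,\partial_u\log\varphi=\partial_u\kappa_m\,\frac{(it)^m}{m!}+O(|t|^{m+1}).$$
On all of $T$, we have $\partial_u\varphi=O(|t|^m(1+t^2))$.

Put $\xi=(d-\ell p)/\sqrt{\ell v}$, and substitute $t=\tau/\sqrt{\ell v}$ in $\ell^{m/2}g_\ell$. As in (2), condition (S2) gives an integrable majorant. The due date enters only through the factor $e^{-i\tau\xi}$, which has modulus one. Dominated convergence therefore gives, uniformly in $d$,
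$$\begin{aligned}\ell^{m/2}g_\ell(\theta^*,u,d)&=\frac{c}{2\pi}\int_{\mathbb R}(i\tau)^{m-1}e^{-\tau^2/2-i\tau\xi}\,d\tau+o(1)\\&=c\,\mathrm{He}_{m-1}(\xi)\,\Phi'(\xi)+o(1).\end{aligned}\tag{10}$$
Here $c=-\partial_u\kappa_m/(m!\,v^{m/2})\ne0$, and $\mathrm{He}_{m-1}$ is the Hermite polynomial of degree $m-1$, whose roots are real and simple. By (4), the conditions on $d$ and $d'$ make the corresponding values of $\xi$ tend to $z=\Phi^{-1}(y)$ and $z'=\Phi^{-1}(y')$, uniformly.

Suppose that $r=1$. Choose $\theta^*$ with $p'(\theta^*)=0$. The order is then $m\ge2$, so $\mathrm{He}_{m-1}$ takes both signs. Choose $y,y'$ such that its signs at $z$ and $z'$ differ. By (10), either $u_k=1$ or $u_k=-1$ will do.

Suppose that $r\ge2$, and take any $\theta^*$. Let $m_1$ be minimal with $\nabla\kappa_{m_1}(\theta^*)\ne0$. This gradient is a direction $e_1$ of order $m_1$. Take $e_2\ne0$ orthogonal to it; by (S3) it has an order $m>m_1$. Exclude the finitely many $y$ for which $\mathrm{He}_{m_1-1}(z)\mathrm{He}_{m-1}(z)=0$, and put $y'=y$. By (10), we can rescale $e_1$ and $e_2$ so that
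$$g_\ell(e_1)=(1+o(1))\ell^{-m_1/2},\qquad g_\ell(e_2)=(1+o(1))\ell^{-m/2},$$
both for $\ell=k$ at $d$ and for $\ell=4k$ at $d'$. Put $\nu=(m-m_1)/2$ and $u_k=(2k)^{-\nu}e_1-e_2$. Then
$$g_\ell(u_k)=\ell^{-m/2}\big((\ell/2k)^\nu-1+o(1)\big).$$
The last factor tends to $2^{-\nu}-1<0$ for $\ell=k$ and to $2^\nu-1>0$ for $\ell=4k$, as required.

Finally, if $\nabla p$ and $\nabla v$ are independent at $\theta^*$, then $m_1=1$ and we can choose $e_2$ of order 2. As $\mathrm{He}_0=1$ and $\mathrm{He}_1(z)=z$, only $y=\frac12$ is excluded. ∎

### 4.2 The reduction

Suppose that we have an algorithm that finds an optimal sequence. Decrease $\gamma$ so that $y,y'\in[2\gamma,1-2\gamma]$. We may assume that $k$ exceeds any fixed constant, since ZERO SUM can otherwise be solved by enumeration. Let $A$ be the least power of two exceeding $\sum|a_j|$, and put
$$\eta=A^{-2}k^{-m-3},\qquad\zeta=\eta k^{-m-1}.$$

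We use the following observation for success probabilities in $[\gamma,1-\gamma]$.

(∗) *If a set of jobs passes a test with due date at least $\gamma k/2$, then so do all its subsets.*

For subsets above a constant size, this follows from Lemma 2.3(a). For the others it follows from Chebyshev's inequality, because $k$ is large.

We may be unable to compute $\theta^*$ and $u_k$. We therefore try all pairs $(\theta,u)$ in a grid of mesh $k^{-m-2}$, where $\theta\in\Theta$ is at least one mesh width from the boundary and $u$ lies in a fixed box containing all $u_k$. There are polynomially many pairs. One of them, which we call *good*, is within $O(k^{-m-2})$ of $(\theta^*,u_k)$.

For each pair we first compute due dates $d,d'$ and probabilities $\bar y,\bar y'$ such that
$$\zeta/k\le G_k(\theta,d)-\bar y\le2\zeta,\qquad\zeta/k\le G_{4k}(\theta,d')-\bar y'\le2\zeta.\tag{11}$$
The scheduling algorithm itself does the numerical work. By Chebyshev's inequality, the relevant quantiles lie in $[\gamma k/2,k^2]$. In this range, (∗) shows that $\ell$ identical jobs can all be on time if and only if their sum passes the test. We can therefore perform binary searches. We describe them for $d$; those for $d'$ are the same.

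In the continuous case, keep $\bar y=y$, and find a rational $d$ that exceeds the $y$-quantile by an amount in $[\zeta,2\zeta]$. Near this quantile the density is $\Theta(k^{-1/2})$, by the remark after Lemma 2.3. It thus lies between $1/k$ and 1, which gives (11).

In the discrete case, find the least $d\in\mathbb Z+\frac12$ with $G_k(\theta,d)\ge y$. By (4), $G_k(\theta,d)=y+O(k^{-1/2})$. A second binary search, over probabilities in any prescribed neighborhood of $y$, finds $\bar y$ with $G_k(\theta,d)-\bar y\in[\zeta,2\zeta]$.

We now solve the instance of Table 1. Its parameters lie in $\Theta$, because $\eta A|u|=O(k^{-m-3})$. All numbers have polynomial length.

| Jobs | Parameter | Due date | Success probability |
|---|---|---|---|
| item $j$ $(j=1,\dots,N)$ | $\theta+\eta a_ju$ | $d$ | $\bar y$ |
| $3k$ fillers | $\theta$ | $d'$ | $\bar y'$ |

Table 1: The instance for the pair $(\theta,u)$

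We answer 'yes' if, for some pair, the returned sequence starts with $k$ items whose numbers sum to zero. Such an answer is clearly correct. It remains to show that the good pair produces it whenever ZERO SUM has a solution.

For the good pair, passing from $(\theta,u)$ to $(\theta^*,u_k)$ changes $G_k,G_{4k},g_k,g_{4k}$ by $O(k^{-m-1})$. Lemma 4.2 therefore applies, and
$$\eta\,g_k(\theta,u,d)\le-k\zeta/2,\qquad\eta\,g_{4k}(\theta,u,d')\ge k\zeta/2.\tag{12}$$
The error term in (9) is $O(\eta^2A^2)=O(\zeta/k^2)$. For a set $Q$ of $k$ items, (9), (11), (12) and the integrality of $a(Q)$ now yield:

- $Q$ passes the test for $(d,\bar y)$ if and only if $a(Q)\le0$;
- $Q$ together with all fillers passes the test for $(d',\bar y')$ if and only if $a(Q)\ge0$.

If $a(Q)=0$, then by (∗) the set $Q$ followed by the fillers is a feasible sequence. The optimum thus has at least $4k$ jobs.

No item can be on time in a position beyond $k$. Otherwise, by (∗), some $k+1$ jobs would pass the test for $(d,\bar y)$. By (9), their probability of meeting $d$ is $G_{k+1}(\theta,d)+O(\eta A)$. But going from $k$ to $k+1$ jobs decreases the bounded value $\xi$ in (4) by $\Theta(k^{-1/2})$. Hence
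$$G_{k+1}(\theta,d)\le G_k(\theta,d)-\Omega(k^{-1/2}),$$
and by (11) the test fails.

The returned sequence therefore consists of $k$ items followed by all fillers. Positions $k$ and $4k$ force the numbers of these items to sum to zero. This completes the proof of the following theorem.

**Theorem 4.3** *For every smooth family that is not mean-indexed, minimizing the number of late jobs is NP-hard under Turing reductions, even with two distinct due dates. In the continuous case, the success probabilities can be restricted to the values $y,y'$ of Lemma 4.2. In the discrete case, they can be restricted to any fixed neighborhoods of these values.*

The hardness does not come from the evaluation of probabilities. The data in (11) depend on the ZERO SUM instance only through $k$ and $\log A$. For the good pair, a sequence of $4k$ jobs is checked by adding integers.

### 4.3 The classification

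**Theorem 4.4** *Consider any smooth family, with success probabilities restricted to $[\delta,1-\delta]$.*

(a) *If the family is mean-indexed, then for every fixed $\delta>0$ the number of late jobs can be minimized in polynomial time with polynomially many tests.*

(b) *Otherwise, the problem is NP-hard under Turing reductions for some fixed $\delta>0$. If $r\ge2$, this holds for every $\delta\in(0,\frac12)$.*

**Proof.** Part (b) follows from Theorem 4.3 and Lemma 4.2. For (a), let $\psi(\theta,t)=\varphi(\theta,t)e^{-itp(\theta)}$. As $\psi(\theta,0)=1$ and $\partial_t\psi(\theta,0)=0$, we have $\partial_\theta\psi=O(t^2)$ for $|t|\le1$. By (S1), the same bound holds on the rest of $T$. Since $|p'|$ is bounded away from zero, (5) holds with a constant $\rho$. Sorting the parameters sorts the means, so Theorem 3.1 applies. ∎

When tests take polynomial time, this separates polynomial from NP-hard problems outright. An example is any smooth family on a fixed finite set of integers whose probabilities are polynomials in $\theta$ with rational coefficients.

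**Corollary 4.5** *Consider the gamma, lognormal, uniform or normal distributions, or the Weibull distributions with shape at least one. Let the parameters lie in a fixed compact box on which the mean and variance are positive.*

(a) *If the variance is a fixed infinitely differentiable function of the mean, and the mean ranges over a compact interval, then Theorem 4.4(a) applies.*

(b) *If both parameters are job-specific, then the problem is NP-hard under Turing reductions for every fixed common rational success probability $y\in(0,1)$ other than $\frac12$.*

**Proof.** For the gamma and normal families, (S1) and (S2) follow from the explicit characteristic functions. The other three can be written as $e^{\theta_1+\theta_2U}$, $\theta_1+\theta_2U$ and $\theta_1U^{1/\theta_2}$, with $U$ standard normal, uniform and exponential, respectively. Differentiating under the expectation gives (S1).

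Their densities have uniformly bounded variation, so $|\varphi|=O(1/|t|)$. Near zero, $1-|\varphi|=\Omega(t^2)$. In between, $|\varphi|$ is bounded away from one by compactness. This gives (S2).

In all five families, mean and variance form a smooth coordinate system. This gives (S3) and the last condition of Lemma 4.2. It also shows that the subfamily in (a) is smooth and mean-indexed. ∎

The exception in (b) is needed. As Van den Akker and Hoogeveen observe, the normal problem with $y=\frac12$ is deterministic.

## 5 Limits of the two algorithms

The exponent in Theorem 3.1 is quadratic in $\rho$. Theorem 4.4(a) requires success probabilities bounded away from 0 and 1, and Theorem 3.3 requires bounded fourth moments. Normal processing times already show that these limitations cannot be removed.

We use a result of Pătraşcu and Williams (2010). Under the exponential time hypothesis (ETH), ZERO SUM on $N$ numbers of $O(k\log N)$ bits cannot be solved in time $N^{o(k)}$.

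**Theorem 5.1** *The following statements hold for normal processing times with a common success probability.*

(a) *Under ETH, the instances of Theorem 3.1 with $\gamma=\frac18$ cannot be solved in time $I^{o(\rho^2)}$, where $I$ is the input size.*

(b) *If the success probability may approach one, then the problem is NP-hard for the mean-indexed family with mean $1+\theta$ and variance $1-\theta$, where $|\theta|\le\frac12$.*

(c) *If the bound on the fourth moments is dropped from Definition 2.1, then for every $\varepsilon>0$ it is NP-hard to come within $n^{1-\varepsilon}$ jobs of the optimum.*

**Proof.** Take an instance of ZERO SUM with $k\ge4$, and define $A$ as before. Put
$$L=\lceil3\sqrt k\rceil,\qquad\eta=\frac1{100kA^2},\qquad\zeta=\frac{\eta}{100k}=\eta^2A^2.$$
Let $z\in\{1,L\}$, and let the success probability be $\Phi(z)$. Item $j$ has mean $1+z\eta a_j/L$ and variance $1-\eta a_j$. There are $3k$ fillers with mean and variance 1.

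For $\ell$ jobs whose items have $\sum\eta a_j=x$, the relevant quantile is
$$q_\ell(x)=\ell+z\big(x/L+\sqrt{\ell-x}\big).$$
The items get a common rational due date in $q_k(0)+[z\zeta,2z\zeta]$, and the fillers get one in $q_{4k}(0)+[z\zeta,2z\zeta]$. We have
$$q_k'(0)\le-\frac{z}{6\sqrt k},\qquad q_{4k}'(0)\ge\frac{z}{28\sqrt k},\qquad|q_\ell''|\le z,\qquad x^2\le\zeta.$$

As $\eta/(28\sqrt k)\ge7\zeta$, a set of $k$ jobs passes the test of the items exactly when $x\ge0$. A set of $4k$ jobs passes the test of the fillers exactly when $x\le0$. In both cases all smaller sets pass and all larger sets fail. Hence $4k$ jobs can be on time if and only if ZERO SUM has a solution. Every comparison of a quantile with a due date has margin at least $\zeta$. We may therefore replace $\Phi(z)$ by a rational of polynomial length, and all tests take polynomial time.

For (a), take $z=1$. The instance is $\frac18$-regular and satisfies (5) with $\rho=L/2=O(\sqrt k)$. For (b), take $z=L$.

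For (c), take $z=1$, and let $n_0$ be the number of jobs. Make $R=n_0^{\lceil1/\varepsilon\rceil}$ copies of the instance. Multiply the processing times and due dates of copy $c$ by $\Lambda^c$, where $\Lambda=\lceil12n_0/\zeta\rceil$.

If ZERO SUM has a solution, schedule $4k$ jobs from each copy in turn. The earlier copies increase a quantile in copy $c$ by at most the sum of their means and standard deviations. This is at most $6n_0\Lambda^{c-1}\le\Lambda^c\zeta/2$, so $4kR$ jobs are on time.

If there is no solution, each copy contributes at most $4k-1$ on time jobs, because deleting the other copies only lowers the quantiles. The gap between the two cases is at least $R>n^{1-\varepsilon}$. ∎

## 6 Concluding remarks

For smooth families and success probabilities bounded away from 0 and 1, the borderline between easy and hard is not additivity or stochastic ordering. It is whether the distribution can change, to first order, while its mean stays the same. If it cannot, then Moore's greedy algorithm is optimal once a constant number of initial jobs has been guessed. If it can, then the problem is NP-hard for suitable fixed success probabilities, but on regular instances one extra late job removes the difficulty.

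These results complement the earlier ones rather than replace them. The exponents in our algorithms are large, and the additive families of Van den Akker and Hoogeveen remain easy without any bound on the parameters or the success probabilities.

Several questions remain. For a one-parameter family whose mean has a stationary point, we have not determined exactly which ranges of success probabilities are hard. We also do not know how the additive error attainable in polynomial time grows with the ratio of the largest to the smallest variance. Theorems 3.3 and 5.1(c) concern only the two extremes.
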